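# On the Generalization of Stochastic Gradient Descent with Late Momentum

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stability bounds for nonconvex learning deteriorate when momentum is added to stochastic gradient descent (SGD), which has led to the proposal that momentum be used only early in training. We ask which momentum schedule is best. Let $n$ be the sample size and $\kappa=\beta/\gamma$. We look for the largest $l$ such that one schedule reduces the optimization error of $\gamma$-strongly convex quadratics to $n^{-l}$ and also generalizes on every bounded, Lipschitz, $\beta$-smooth loss. We first show that if momentum forgets each gradient within an epoch, the optimal exponent is $1+2/\kappa$, as for SGD. We then find the exact optimum over all heavy-ball schedules, which is $1+\Theta(1/\sqrt\kappa)$. Beyond these thresholds, the generalization error itself stays bounded away from zero. Finally, we show that SGD with late momentum (SGDLM), whose momentum increases to one, attains every exponent below $1+2/(\sqrt{1+\kappa}-1)$. This is optimal among heavy-ball schedules that work without an upper bound on the curvature of the quadratic, and the guarantee extends to strongly convex risks with Lipschitz Hessian.

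**Keywords:** Uniform stability, generalization error, heavy-ball momentum, stochastic gradient descent, non-convex, potential theory

## 1 Introduction

SGD with the heavy-ball momentum of Polyak (1964) is a standard method for training nonconvex models over several epochs. Its generalization is usually studied through uniform stability (Bousquet and Elisseeff, 2002). Hardt et al. (2016) proved that SGD with step-size $\alpha_0/t$ remains stable on smooth Lipschitz losses for $T=n^l$ steps with some $l>1$, and suggested that momentum may harm generalization. Ramezani-Kebrya et al. (2024) obtained a guarantee of the same form for SGD with early momentum (SGDEM), which switches momentum off after $t_d$ steps. Their bound grows exponentially with the momentum, and in their multi-epoch guarantee the switch occurs during the first epoch.

This raises a question. *Is the beginning of training the right place for momentum, and how large can the exponent $l$ be made by scheduling it?*

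Sufficiently small steps are stable for as long as we like, so the question needs an optimization requirement. We use a modest one: the same schedule should optimize quadratics of curvature at least $\gamma$, which model the neighborhood of a nondegenerate minimum, to error $n^{-l}$. For a method with the optimal rate $O(1/T)$, this is the exponent in $T=n^l$.

Table 1 summarizes the answer. Momentum improves the exponent, but only if it is kept beyond the first epoch and brought close to one.

| Methods | Optimal exponent $l^*$ | $\kappa=100$ |
|---|---|---|
| SGD; any fixed momentum $\mu<1$; SGDEM with $t_d\le n$ | $1+2/\kappa$ | 1.020 |
| Heavy-ball schedules, any curvature $\ge\gamma$ (SGDLM) | $1+2/(\sqrt{1+\kappa}-1)$ | 1.221 |
| Heavy-ball schedules, curvature in $[\gamma,\beta]$ | $1+2/m_\beta$, where $m_\beta\sim\ln(1+\sqrt2)\sqrt\kappa$ | 1.255 |
| All monotone methods | at most $1+2/m_\circ$, where $m_\circ\sim\frac\pi4\sqrt\kappa$ | $\le1.291$ |

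*Table 1: Optimal exponents. Step-sizes are arbitrary in every row.*

The mechanism is visible in logarithmic time. There, SGD with step-size $\alpha_0/t$ is a first-order system, and contraction at rate $1/2$ along curvature $\gamma$ forces expansion at rate $\kappa/2$ along curvature $-\beta$. Late momentum gives a second-order system. With critical damping, the same contraction costs an expansion rate of only $(\sqrt{1+\kappa}-1)/2$.

### 1.1 Main Contributions

In Section 3.1, we prove that any method exceeding the exponent in Table 1 has constant generalization error on some smooth Lipschitz loss. The step-sizes, momenta, and number of steps may depend on $n$ arbitrarily. The square-root barrier also covers Nesterov momentum, several momentum buffers, and minibatches.

In Section 3.2, we attain the exponents in the first three rows. In particular, SGDLM is stable for about $n^{2/\sqrt\kappa}$ epochs when $\kappa$ is large, whereas SGD with the same $O(1/T)$ rate can overfit after about $n^{2/\kappa}$ epochs. Thus momentum gives a square-root improvement in a regime where noise rules out any improvement of the convergence rate.

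In Section 4, we extend the convergence guarantee for SGDLM from quadratics to strongly convex empirical risks.

### 1.2 Related Work

The closest works are Hardt et al. (2016) and Ramezani-Kebrya et al. (2024). Our stability lemma uses their coupling and their observation that a given example is rarely drawn early. Zhang et al. (2022) study the tightness of the nonconvex stability bound for SGD with step-size $\alpha_0/t$. These works analyze prescribed families of schedules.

For convex losses, Chen et al. (2018) prove a trade-off between stability and convergence, and Attia and Koren (2021) show that Nesterov's method is exponentially unstable. Lei et al. (2026) prove on-average stability for smooth convex losses and every constant momentum $\mu<1$, with a bound exceeding that of SGD by a factor of order $(1-\mu)^{-3/2}$. We are not aware of an earlier result in which momentum improves the nonconvex exponent $l$.

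Several of our ingredients are known. Momentum of the form $1-\Theta(1/t)$ goes back to Nesterov (1983), and stochastic heavy-ball methods with increasing momentum are analyzed by Gadat et al. (2018) and Sebbouh et al. (2021). Yuan et al. (2016) show that constant momentum with small steps acts as a rescaled step-size. Geometrically growing batches appear in Friedlander and Schmidt (2012), and potential theory is a classical tool for polynomial iterations (Driscoll et al., 1998). Our overfitting example records the sample in the iterate and then moves in a direction determined by it. This idea comes from nonsmooth convex lower bounds (Amir et al., 2021; Livni, 2024; Vansover-Hager et al., 2025).

**Notation:** Vectors are bold, $\|\cdot\|$ is the Euclidean norm, and $x_+=\max\{x,0\}$. The constant $C$ may change between lines and never depends on $n$, $T$, or the dimension.

## 2 Problem and Assumptions

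A sample $\mathcal S=(z_1,\dots,z_n)$ is drawn i.i.d. from a distribution $D$. The true and empirical risks of $\mathbf w\in\mathbb R^d$ are $R(\mathbf w)=\mathbb E_{z\sim D}\,\ell(\mathbf w;z)$ and $R_{\mathcal S}(\mathbf w)=\frac1n\sum_i\ell(\mathbf w;z_i)$.

### 2.1 Generalization Error and Stability

The generalization error of an output $\mathbf w_T$ is $\epsilon_g=\mathbb E[R(\mathbf w_T)-R_{\mathcal S}(\mathbf w_T)]$. Its uniform stability $\epsilon_{\rm stab}$ is the supremum of $\mathbb E[\ell(\mathbf w_T;z)-\ell(\mathbf w'_T;z)]$ over $z$ and over runs on two samples that differ in one example.

**Theorem 1 (Hardt et al., 2016).** *$|\epsilon_g|\le\epsilon_{\rm stab}$.*

### 2.2 Momentum Schedules

Let $\mathbf g_t=\nabla\ell(\mathbf w_{t-1};z_{i_t})$, where the indices $i_t$ are independent and uniform on $\{1,\dots,n\}$. A *heavy-ball schedule* is the update
$$\mathbf w_t=\mathbf w_{t-1}+\mu_t(\mathbf w_{t-1}-\mathbf w_{t-2})-\alpha_t\mathbf g_t,\qquad 1\le t\le T,\tag{HB}$$
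with $\mathbf w_{-1}=\mathbf w_0$ and deterministic $\alpha_t\ge0$, $\mu_t\in[0,1]$. SGDEM is the case $\mu_t=\mu_d\mathbb 1(t\le t_d)$. More generally, a *monotone method* is given by deterministic coefficients:
$$\mathbf w_t=\mathbf w_0-\sum_{s\le t}A_{s,t}\,\mathbf g_s,\qquad 0\le A_{s,s}\le A_{s,s+1}\le\dots\le A_{s,T}=:a_s .$$
Equivalently, every increment is a nonnegative combination of the negative gradients seen so far. For (HB), $A_{s,t}=\alpha_s\sum_{j=s}^t\mu_{s+1}\cdots\mu_j$. A minibatch is obtained by holding the iterate fixed for several steps.

A monotone method has *memory $H\ge1$* if
$$a_s-A_{s,j-1}\le e^{1-(j-s)/H}a_s\qquad\text{for all }s<j\le T.\tag{2.1}$$
A schedule with $\mu_t\le1-1/H$ has memory $H$, because the left side is at most $(1-1/H)^{j-s}a_s$. So does SGDEM with $t_d\le H$, even when $\mu_d=1$, because the left side vanishes for $j>H$.

### 2.3 Assumptions on Loss Function

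Fix $L,M>0$ and $0<\gamma<\beta\le\Lambda$, and let $\kappa=\beta/\gamma$.

**Assumption 1.** For every $z$, the function $\ell(\cdot;z):\mathbb R^d\to[0,M]$ is $L$-Lipschitz and has a $\beta$-Lipschitz gradient.

Generalization is measured on these losses. Optimization is measured separately, on the following problem.

**Example 1.** Let $\ell(w;z)=\frac\lambda2w^2-zw$ and $w_0=1$, and let the sample have mean $0$ and mean square $1$. The empirical minimizer is $0$. We define $\epsilon_{\rm opt}=\max_{\gamma\le\lambda\le\Lambda}\mathbb E[w_T^2]$.

**Definition 2.** A sequence of methods, one for each $n$, *attains* $l$ if $\epsilon_{\rm opt}=O(n^{-l})$ and $\epsilon_g\to0$ uniformly over dimensions, distributions, and losses satisfying Assumption 1. The *optimal exponent* $l^*$ of a class is the supremum of the exponents attained in it. A method *overfits* if $\epsilon_g\ge\frac19\min\{M,L^2/\beta\}$ for some such loss and distribution.

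## 3 Smooth Lipschitz Loss

Define
$$m_\Lambda=\frac{\operatorname{artanh}\sqrt{(\gamma+\beta)/(\Lambda+\beta)}}{\operatorname{artanh}\sqrt{\gamma/\Lambda}}-1,\qquad m_\circ=\frac{\pi}{4\arctan\sqrt{\gamma/\beta}}-1.\tag{3.1}$$

**Theorem 3.**

*(a) For monotone methods with memory $n^\theta$, where $\theta\ge1$, we have $l^*\le\theta+2/\kappa$. Equality holds for $\theta=1$.*

*(b) For heavy-ball schedules, $l^*=1+2/m_\Lambda$.*

*(c) For all monotone methods, $l^*\le1+2/m_\circ$.*

*In each case, if $l$ exceeds the stated value and $n$ is large enough, every method in the class with $\epsilon_{\rm opt}\le n^{-l}$ overfits.*

Both errors are controlled by the *response polynomials*
$$G_{s,t}(\lambda)=\sum_{j\ge0}(-\lambda)^j\sum_{s=s_0<\dots<s_j\le t}A_{s_0,s_1-1}A_{s_1,s_2-1}\cdots A_{s_j,t}.\tag{3.2}$$
The term $j=0$ is $A_{s,t}$. Separating the last or the first factor gives
$$G_{s,t}=A_{s,t}-\lambda\sum_{j=s+1}^tA_{j,t}G_{s,j-1}=A_{s,t}-\lambda\sum_{j=s+1}^tA_{s,j-1}G_{j,t}.\tag{3.3}$$
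By the first identity and induction, for $x_0=0$,
$$x_t=\sum_{s\le t}A_{s,t}(f_s-\lambda x_{s-1})\ \text{ for all }t\quad\Longrightarrow\quad x_t=\sum_{s\le t}G_{s,t}(\lambda)f_s.\tag{3.4}$$
When $\lambda\le0$, both equalities in (3.4) may be replaced by $\le$, or both by $\ge$.

Write $G_s=G_{s,T}$ and $P_k(\lambda)=1-\lambda\sum_{s>k}G_s(\lambda)$. In Example 1, (3.4) gives $w_T=P_0(\lambda)+\sum_sG_s(\lambda)z_{i_s}$, so
$$\epsilon_{\rm opt}=\max_{\gamma\le\lambda\le\Lambda}\Big(P_0(\lambda)^2+\sum_sG_s(\lambda)^2\Big).\tag{3.5}$$
Since $P_0(\gamma)+\gamma\sum_sG_s(\gamma)=1$, Cauchy–Schwarz gives $\epsilon_{\rm opt}\ge1/(1+\gamma^2T)$. The rate $O(1/T)$ is therefore optimal.

The second identity in (3.3) can be written as
$$G_s(\lambda)=a_sP_s(\lambda)+\lambda\sum_{j>s}(a_s-A_{s,j-1})G_j(\lambda).\tag{3.6}$$

### 3.1 Generalization Lower Bounds for Arbitrary Schedules

Fix $b$ with $\max\{\gamma,0.9\beta\}<b<\beta$, and put
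$$\Pi_k=P_k(-b),\qquad V_k=\sum_{s>k}a_s^2 .$$
The quantity $\Pi_k$ is the amplification produced by curvature $-b$ after step $k$. It is nonincreasing in $k$, and $\Pi_T=1$. By (3.6),
$$0\le G_s(-b)\le a_s\Pi_s,\qquad \Pi_{s-1}=\Pi_s+bG_s(-b)\le(1+ba_s)\Pi_s.\tag{3.7}$$

A method overfits if it builds up an amplification larger than $n$ out of small steps.

**Lemma 4.** *Let $\delta>0$ and $n\ge n_0(L,M,\beta,b,\delta)$. If some $k$ satisfies $\Pi_k\ge n^{1+\delta}$ and $V_k\le n^{-1-\delta}$, then the method overfits.*

*Proof.* See Appendix A. ∎

We next show that decay along positive curvature forces growth along negative curvature. Let $m_\Lambda(b)$ and $m_\circ(b)$ denote (3.1) with $b$ in place of $\beta$.

**Lemma 5.** *Consider real polynomials $f$ with $f(0)=1$ in one of two classes:*

*(i) all zeros of $f$ are real and positive, and $m=m_\Lambda(b)$;*

*(ii) $f(-\lambda)$ has nonnegative coefficients, and $m=m_\circ(b)$.*

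*For each class there is a probability measure $\omega$ on $[\gamma,\Lambda]$ such that every $f$ in the class satisfies*
$$\ln f(-b)+m\int\ln|f|\,d\omega\ge0.\tag{3.8}$$
*Consequently, by Jensen's inequality, $f(-b)^{2/m}\int f^2\,d\omega\ge1$.*

*Proof.* (i) Consider the map
$$\lambda(u)=\frac{\Lambda+\gamma}2-\frac{\Lambda-\gamma}4\Big(u+\frac1u\Big).\tag{3.9}$$
It sends the unit circle onto $[\gamma,\Lambda]$, the interval $(0,1)$ increasingly onto $(-\infty,\gamma)$, and $(-1,0)$ onto $(\Lambda,\infty)$. Define $0<p<q<1$ by $\lambda(p)=-b$ and $\lambda(q)=0$. Then
$$\ln\frac1q=2\operatorname{artanh}\sqrt{\frac\gamma\Lambda},\qquad\ln\frac1p=2\operatorname{artanh}\sqrt{\frac{\gamma+b}{\Lambda+b}},\qquad p=q^{1+m}.$$

For real $u,v\in(-1,1)$, the Green function of the unit disk is
$$\Phi(u,v)=\ln\Big|\frac{1-uv}{u-v}\Big|=\phi\big(|\operatorname{artanh}u-\operatorname{artanh}v|\big),\qquad\phi(x)=\ln\coth x=2\sum_{j\text{ odd}}\frac{e^{-2jx}}j .$$
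The series shows that $\phi$ is decreasing and log-convex. Put $x_p=\operatorname{artanh}p$ and $x_q=\operatorname{artanh}q$. Log-convexity makes $\phi(x_p+x)/\phi(x_q+x)$ nonincreasing in $x\ge0$. This ratio equals $1+m$ at $x=0$ and tends to $e^{2(x_q-x_p)}$. We draw two conclusions.

First,
$$\Phi(p,v)\le(1+m)\Phi(q,v)\qquad\text{for }v\in(-1,0]\cup(q,1),\tag{3.10}$$
with equality at $v=0$. For $v>q$, this uses only that $\phi$ decreases.

Second, let $\pi_u$ be the Poisson measure on the circle seen from $u$. Harnack's inequality gives $\pi_p\le e^{2(x_q-x_p)}\pi_q\le(1+m)\pi_q$. Hence $((1+m)\pi_q-\pi_p)/m$ is a probability measure. Let $\omega$ be its image under (3.9).

Since (3.8) is additive over factors, it suffices to treat $f(\lambda)=1-\lambda/\xi$ with $\xi>0$. The rational function $F(u)=f(\lambda(u))$ has a simple pole at $0$. If $\xi\notin[\gamma,\Lambda]$, it has exactly one zero $v$ in the open disk, and $v\in(-1,0)\cup(q,1)$. The Poisson–Jensen formula reads
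$$\ln|F(u)|=\int\ln|F|\,d\pi_u+\Phi(u,0)-\Phi(u,v).$$
If $\xi\in[\gamma,\Lambda]$, the zeros lie on the circle and the last term is absent. Subtract $1+m$ times the formula at $q$ from the formula at $p$. Since $F(q)=1$ and $F(p)=f(-b)$, inequality (3.10) yields (3.8).

(ii) The map $\lambda\mapsto\sqrt{b(\gamma-\lambda)/(b^2-\gamma\lambda)}$ sends the slit disk $\{|\lambda|<b\}\setminus[\gamma,b)$ conformally onto the right half of the unit disk, and sends $0$ to $\sqrt{\gamma/b}$. The harmonic measure of the circle $|\lambda|=b$, seen from $0$, is therefore
$$\frac4\pi\arctan\sqrt{\gamma/b}=\frac1{1+m}.$$
This is the extremal configuration in Beurling's projection theorem (Garnett and Marshall, 2005). Let $\omega$ be the normalized harmonic measure of the slit. On the circle, $|f|\le f(-b)$. Since $\ln|f|$ is subharmonic and vanishes at $0$, we obtain (3.8). ∎

**Proof of the upper bounds on $l^*$ in Theorem 3(b,c).** By (3.2), $P_0$ belongs to class (ii), and so does $G_s/a_s$ whenever $a_s>0$.

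For (HB), these polynomials also belong to class (i). They are generated by the recursion
$$f_t=(1+\mu_t-\alpha_t\lambda)f_{t-1}-\mu_tf_{t-2},$$
started from $(f_{s-1},f_s)=(0,\alpha_s)$ for $G_s$ and from $(f_0,f_1)=(1,1-\alpha_1\lambda)$ for $P_0$. Each is therefore a multiple of $\det(\mathbf J-\lambda\operatorname{diag}(\alpha_t))$ for a symmetric tridiagonal matrix $\mathbf J$ with off-diagonal entries $\sqrt{\mu_t}$. The zeros are real when all $\alpha_t>0$, and in general by Hurwitz's theorem. They are positive because the coefficients alternate in sign.

Choose $b$ close to $\beta$ and $\delta>0$ so that $l-2(1+\delta)/m\ge1+\delta$, with $m$ as in Lemma 5. Put $\Gamma=n^{1+\delta}$. Lemma 5 applied to $P_0$ gives $\Pi_0\ge\epsilon_{\rm opt}^{-m/2}>\Gamma$. Let $k$ be the largest index with $\Pi_k\ge\Gamma$.

For $s>k$, Lemma 5 and (3.7) give $a_s^2\le\Gamma^{2/m}\int G_s^2\,d\omega$. The measure $\omega$ does not depend on $s$, so (3.5) implies
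$$V_k\le\Gamma^{2/m}\epsilon_{\rm opt}\le n^{-1-\delta}.$$
Lemma 4 now applies. ∎

With short memory, a stronger relation holds between decay and growth.

**Lemma 6.** *Suppose that the method has memory $H$ and that $\beta\sqrt{HV_s}\le\zeta\le1/100$. Then $P_s(\gamma)\ge\Pi_s^{-(1+16\zeta)\gamma/b}$. If $s\ge1$, then also $G_s(\gamma)\ge a_sP_s(\gamma)$.*

*Proof.* See Appendix B. ∎

**Proof of the upper bound on $l^*$ in Theorem 3(a).** Choose $b$ and $\delta$ with $l-2(1+\delta)\gamma/b>\theta+\delta$. Put $\Gamma=n^{1+\delta}$, $\zeta=\beta n^{-\delta/2}$, and $\rho=(1+16\zeta)\gamma/b$. For large $n$, we have $\zeta\le1/100$ and $\Gamma^{2\rho}\epsilon_{\rm opt}\le n^{-\theta-\delta}$. Let $k$ be the largest index with $\Pi_k\ge\Gamma$, and let $k=0$ if there is none.

We claim that $V_s\le n^{-\theta-\delta}$ for all $s\ge k$. This holds for $s=T$. If it holds for some $s>k$, Lemma 6 gives $G_j(\gamma)\ge a_j\Gamma^{-\rho}$ for all $j\ge s$. Hence $V_{s-1}\le\Gamma^{2\rho}\epsilon_{\rm opt}$, which proves the claim.

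If $\Pi_0<\Gamma$, Lemma 6 with $s=0$ gives $\epsilon_{\rm opt}\ge P_0(\gamma)^2\ge\Gamma^{-2\rho}$, a contradiction. Thus $\Pi_k\ge\Gamma$, and Lemma 4 applies. ∎

**Remark 7.** To attain an exponent $l>1+2/\kappa$, a heavy-ball schedule must use a momentum within $n^{-(l-2/\kappa)+o(1)}$ of one. It must also still be using momentum at step $n^{l-2/\kappa-o(1)}$. Otherwise its memory would violate Theorem 3(a).

### 3.2 Generalization Analysis of SGDLM

Fix $c>1$ and let $\alpha_0=c^2/(4\gamma)$. SGD with late momentum is (HB) with
$$\mu_t=\frac{t-1}{t+c},\qquad\alpha_t=\frac{\alpha_0}{t(t+c)}.\tag{SGDLM}$$
It does not depend on $n$, $T$, $\beta$, or $\Lambda$. In terms of $\mathbf v_t=t(\mathbf w_t-\mathbf w_{t-1})$, with $\mathbf v_0=0$, the update is
$$\mathbf v_t=\mathbf v_{t-1}-\frac{c\mathbf v_{t-1}+\alpha_0\mathbf g_t}{t+c},\qquad\mathbf w_t=\mathbf w_{t-1}+\frac{\mathbf v_t}t.\tag{3.11}$$

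We first check that SGDLM retains the usual nonconvex convergence guarantee of SGD with step-size proportional to $1/t$.

**Theorem 8.** *Under Assumption 1, SGDLM satisfies $\min_{t<T}\mathbb E\|\nabla R_{\mathcal S}(\mathbf w_t)\|^2=O(1/\ln T)$.*

*Proof.* By (3.11) and induction, $\|\mathbf v_t\|\le\alpha_0L/c$. The increments of $\mathbf w_t$ and $\mathbf v_t$ are therefore $O(1/t)$. Put $\mathbf d_t=\nabla R_{\mathcal S}(\mathbf w_t)$ and $\varepsilon=c/(\beta+2\gamma)$, and consider the bounded sequence
$$\alpha_0R_{\mathcal S}(\mathbf w_t)+\tfrac12\|\mathbf v_t\|^2+\varepsilon\langle\mathbf v_t,\mathbf d_t\rangle .$$
Write $\mathbf v=\mathbf v_{t-1}$ and $\mathbf d=\mathbf d_{t-1}$. By smoothness, its conditional expected increment at step $t$ is at most
$$-\frac1t\Big((c-\varepsilon\beta)\|\mathbf v\|^2+\varepsilon c\langle\mathbf v,\mathbf d\rangle+\varepsilon\alpha_0\|\mathbf d\|^2\Big)+\frac C{t^2}\le-\frac{\varepsilon\alpha_0}{2t}\|\mathbf d\|^2+\frac C{t^2}.$$
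Here we used $c|\langle\mathbf v,\mathbf d\rangle|\le2\gamma\|\mathbf v\|^2+\frac{\alpha_0}2\|\mathbf d\|^2$. Summing over $t$ completes the proof. ∎

We now turn to stability.

**Lemma 9.** *Under Assumption 1, every monotone method satisfies*
$$\epsilon_{\rm stab}\le\frac1n\sum_{s=1}^T\min\{M,\,2L^2G_s(-\beta)\}.$$

*Proof.* Run the method with the same indices on two samples that differ at position $i$. The distance $\Delta_t$ between the runs satisfies
$$\Delta_t\le\sum_{s\le t}A_{s,t}\big(\beta\Delta_{s-1}+2L\,\mathbb 1(i_s=i)\big).$$
By (3.4), $\Delta_T\le2L\sum_s\mathbb 1(i_s=i)G_s(-\beta)$. The two losses differ by at most $\min\{M,L\Delta_T\}$. The claim follows from the subadditivity of $x\mapsto\min\{M,x\}$ by taking expectations. ∎

**Theorem 10.** *Let $\nu=\frac c2(\sqrt{1+\kappa}-1)$. SGDLM satisfies $\epsilon_{\rm opt}=O(1/T)$ for every $\Lambda$. Under Assumption 1, it also satisfies*
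$$\epsilon_{\rm stab}=O\big(T^{\nu/(1+\nu)}/n\big).$$

*Proof.* Fix $c'\in(1,c)$. We claim that, for $\lambda\in[\gamma,\Lambda]$,
$$|P_0(\lambda)|\le CT^{-c'/2},\qquad|G_s(\lambda)|\le\frac Cs\Big(\frac sT\Big)^{c'/2},\qquad G_s(-\beta)\le\frac Cs\Big(\frac Ts\Big)^{\nu}.\tag{3.12}$$
When $g_t=\lambda w_{t-1}$, update (3.11) multiplies $(w,v)^\top$ by $e^{\mathbf F/t}+O(t^{-2})$, where
$$\mathbf F=\begin{pmatrix}0&1\\-\alpha_0\lambda&-c\end{pmatrix}\quad\text{has eigenvalues}\quad-\frac c2\Big(1\pm\sqrt{1-\lambda/\gamma}\Big).$$
Hence $\|e^{x\mathbf F}\|\le Ce^{\rho x}$ for $x\ge0$. We can take $\rho=-c'/2$ uniformly on $[\gamma,\Lambda]$, by the Schur form, and $\rho=\nu$ at $\lambda=-\beta$, where the eigenvalues are distinct.

In the uniformly equivalent norm $\sup_{x\ge0}e^{-\rho x}\|e^{x\mathbf F}\,\cdot\,\|$, step $t$ has operator norm at most $e^{\rho/t}(1+C/t^2)$. Steps $s+1,\dots,T$ thus have a product of norm at most $C(T/s)^\rho$. The polynomial $G_s$ is generated by the state $(\alpha_s,s\alpha_s)=O(1/s)$ at time $s$, and $P_0$ by the state $(1,0)$ at time $0$. This proves (3.12).

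Since $c'>1$, substitution into (3.5) gives $\epsilon_{\rm opt}=O(1/T)$. In Lemma 9, use the bound $M$ for $s\le s_0=\lceil T^{\nu/(1+\nu)}\rceil$ and (3.12) for $s>s_0$. This gives $\epsilon_{\rm stab}\le C(s_0+(T/s_0)^\nu)/n$. ∎

**Corollary 11.** *Let $l_\infty=1+2/(\sqrt{1+\kappa}-1)$. For $0<l<l_\infty$, SGDLM with $c$ close to $1$ and $T=\lceil n^l\rceil$ attains $l$ for every $\Lambda$. For $l>l_\infty$, no sequence of heavy-ball schedules does so.*

*Proof.* Theorems 1 and 10 give every $l<1+1/\nu$. The converse follows from Theorem 3(b), because $m_\Lambda\to\sqrt{1+\kappa}-1$ as $\Lambda\to\infty$. ∎

**Completion of the proof of Theorem 3.** SGD with step-size $c/(2\gamma t)$, where $c>1$, has memory $1$ and
$$G_s(\lambda)=\frac c{2\gamma s}\prod_{t=s+1}^T\Big(1-\frac{c\lambda}{2\gamma t}\Big),\qquad P_0(\lambda)=\prod_{t=1}^T\Big(1-\frac{c\lambda}{2\gamma t}\Big).$$
It satisfies (3.12) with $c'=c$ and $\nu=c\kappa/2$. Letting $c\downarrow1$ gives equality in (a) for $\theta=1$. Equality in (b) is proved in Appendix C. ∎

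## 4 Strongly Convex Loss

The lower bounds require convergence only on quadratics. We now show that SGDLM converges at the same rate on a much larger class. Assumption 1 is not used in this section.

**Assumption 2.** Each $\ell(\cdot;z_i)$ has a $\Lambda$-Lipschitz gradient, and $R_{\mathcal S}$ is $\gamma$-strongly convex with minimizer $\mathbf w^*$.

**Theorem 12.** *Under Assumption 2, SGDLM satisfies $\mathbb E\|\mathbf w_T-\mathbf w^*\|^2=O(1/T)$ if $c>2$. If the Hessian of $R_{\mathcal S}$ is Lipschitz, the same holds for every $c>1$. The constant depends only on $c,\gamma,\Lambda$, $\|\mathbf w_0-\mathbf w^*\|$, $\max_i\|\nabla\ell(\mathbf w^*;z_i)\|$, and, in the second case, the Lipschitz constant of the Hessian.*

*Proof.* See Appendix D. ∎

**Remark 13.** The exponent $l_\infty$ therefore remains optimal when Example 1 is replaced by all such risks with Lipschitz Hessian. Without the Hessian condition, letting $c\downarrow2$ gives every exponent below $1+(\sqrt{1+\kappa}+1)/\kappa$. This still exceeds $1+2/\kappa$ for every $\kappa$.

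## 5 Conclusions and Future Work

We determined how much training accuracy a heavy-ball schedule can guarantee on strongly convex problems while generalizing on all bounded smooth Lipschitz losses. Momentum confined to the first epoch leaves the exponent of SGD unchanged, as does any fixed momentum below one. Late momentum replaces $\kappa$ by a quantity of order $\sqrt\kappa$, and no monotone method improves on this order.

These are worst-case statements, and the two errors are measured on different losses. Our overfitting example has exponential dimension, and the thresholds in small dimension remain to be found. Other open questions are the exact constant for general monotone methods and the effects of sampling without replacement and of adaptive step-sizes.

---

**Content of the appendix.**

- Appendix A constructs the overfitting loss (Lemma 4).
- Appendix B treats short memory (Lemma 6).
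- Appendix C gives optimal schedules for a known $\Lambda$.
- Appendix D proves convergence for strongly convex risks (Theorem 12).

## Appendix A. Proof of Lemma 4

Constants here depend only on $L,M,\beta,b,\delta$. After a translation, we may assume $\mathbf w_0=0$.

**Step 1: a time at which every example has been recorded.** Take $k$ maximal with $\Pi_k\ge n^{1+\delta}$, which can only decrease $V_k$. By (3.7), $\Pi_k\le2n^{1+\delta}$ for large $n$.

For $k\le t\le T$, let $\tau_t=\sum_{k<s\le t}A_{s,t}$. Summing the second identity in (3.3) over $s>k$ at $\lambda=-b$ gives
$$\frac{\Pi_k-1}b=\tau_T+\sum_{j>k}\tau_{j-1}(\Pi_{j-1}-\Pi_j)\le(1+\ln\Pi_k)\max_t\tau_t\Pi_t,$$
where we used $1-\Pi_j/\Pi_{j-1}\le\ln(\Pi_{j-1}/\Pi_j)$. Let $t_*$ attain the maximum and put $\tau=\tau_{t_*}$. Then
$$\tau\,\Pi_{t_*}\ge\frac{n^{1+\delta}}{C\ln n},\qquad\tau\ge\frac1{C\ln n}.\tag{A.1}$$

Let $W_i=\sum_{k<s\le t_*}A_{s,t_*}\mathbb 1(i_s=i)$, which has mean $\tau/n$. A sum of independent nonnegative variables $X_s$ falls at least $u$ below its mean with probability at most $\exp(-u^2/(2\sum_s\mathbb EX_s^2))$ (Maurer, 2003). Therefore
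$$\Pr\big(W_i<\tau/(2n)\big)\le\exp(-\tau^2n^\delta/8).$$

Let $D$ be uniform on $\mathcal Z=\{1,\dots,n^3\}$. Let $\mathcal E$ be the event that the examples are distinct and that $W_i\ge\tau/(2n)$ for all $i$. By (A.1) and a union bound, $\Pr(\mathcal E)\to1$. We work on $\mathcal E$ and write $B_*=\{z_1,\dots,z_n\}$.

Put $\eta=(\beta-b)/60$ and $r=\min\{L/\beta,\sqrt{M/(3\beta)}\}$. Let $\psi$ be the odd function with $\psi'(u)=\min\{1,(2-|u|)_+\}$, so that $|\psi|\le3/2$.

**Step 2: the case $\eta\tau\ge2n$.** On $\mathbb R^{\mathcal Z}$, take
$$\ell(\mathbf x;z)=\beta r^2\big(\tfrac32-\psi(x_z/r)\big).$$
This loss satisfies Assumption 1. Coordinates outside $B_*$ stay at zero, and the others are nondecreasing. If $x_{z_i}$ were at most $r$ at time $t_*$, it would equal $\beta rW_i>r$. Hence, at time $T$, each training example has a loss at least $\beta r^2$ below the common loss of the unseen examples.

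**Step 3: the case $\eta\tau<2n$.** Put $\sigma=r\eta\tau/(2n)<r$. The parameter is $(\mathbf x,\mathbf y)$, where $\mathbf x\in\mathbb R^{\mathcal Z}$ and $\mathbf y$ has one coordinate for each $n$-element set $B\subset\mathcal Z$. Define
$$K_B=\{\mathbf x:\ x_z\ge1\text{ for }z\in B,\ x_z=0\text{ for }z\notin B\},\qquad\chi_B(\mathbf x)=\big(1-4\operatorname{dist}(\mathbf x,K_B)^2\big)_+^2 .$$
Let $h(0)=0$ and $h'(u)=\min\{u,(2-u)_+\}$ for $u\ge0$, and let $\mathbf y^z=(y_B)_{B\ni z}$. The loss is
$$\ell(\mathbf x,\mathbf y;z)=C_0-\eta r^2\psi\Big(\frac{x_z}r\Big)-\eta\sigma^2\sum_B\chi_B\Big(\frac{\mathbf x}\sigma\Big)\psi\Big(\frac{y_B}\sigma\Big)-(b+\eta)r^2h\Big(\frac{\|\mathbf y^z\|}r\Big),$$
with $C_0=\frac32\eta(r^2+\sigma^2)+(b+\eta)r^2$. The three nonconstant terms record the sample, displace the coordinate $y_{B_*}$, and amplify that displacement.

*Regularity.* We have
$$\nabla\chi_B(\mathbf x)=16\big(1-4\operatorname{dist}(\mathbf x,K_B)^2\big)_+\big(\operatorname{proj}_{K_B}\mathbf x-\mathbf x\big).$$
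Since $K_B$ is convex, the last factor is $1$-Lipschitz. This gradient thus has norm at most $4$ and is $32$-Lipschitz. Distinct sets $K_B$ are at distance at least $\sqrt2$, so the functions $\chi_B$ have disjoint supports. It follows that $\sum_B\chi_B(\mathbf x)\psi(y_B)$ is bounded by $3/2$, is $7$-Lipschitz, and has a $57$-Lipschitz gradient.

The function $h(\|\cdot\|)$ takes values in $[0,1]$, and both it and its gradient are $1$-Lipschitz. Therefore $\ell$ takes values in $[0,(b+7\eta)r^2]$, is $(b+9\eta)r$-Lipschitz, and is $(b+59\eta)$-smooth. Assumption 1 holds.

*Trajectory.* Let $\mathcal C$ be the cone of nonnegative vectors supported on $(x_z)_{z\in B_*}$ and $y_{B_*}$. Near a point of $\mathcal C$, all terms with $B\ne B_*$ vanish. At such a point, $\nabla\chi_{B_*}$ is nonnegative and supported on $B_*$. Hence $-\nabla\ell(\cdot;z)$ maps $\mathcal C$ into $\mathcal C$ for every $z\in B_*$. The iterates therefore stay in $\mathcal C$ and are coordinatewise nondecreasing.

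At time $t_*$, we have $x_{z_i}\ge\min\{r,\eta rW_i\}\ge\sigma$ for every $i$. From then on, $\chi_{B_*}(\mathbf x/\sigma)=1$.

Let $Y_t$ be the value of $y_{B_*}$ at time $t$, and suppose that $Y_T<r$. The corresponding coordinate of $-\mathbf g_s$ is at least $bY_{s-1}$ for every $s$. For $s>t_*$, it equals
$$(b+\eta)Y_{s-1}+\eta\sigma\psi'(Y_{s-1}/\sigma)\ge bY_{s-1}+\eta\sigma,$$
because $u+\psi'(u)\ge1$ for $u\ge0$. By (3.4),
$$Y_T\ge\eta\sigma\sum_{s>t_*}G_s(-b)=\frac{r\eta^2}{2b}\cdot\frac{\tau\Pi_{t_*}-\tau}n .$$
The right side tends to infinity, by (A.1) and $\tau/n<2/\eta$. This contradiction shows that $Y_T\ge r$ for large $n$.

For $z\notin B_*$, both $x_z$ and $\mathbf y^z$ vanish. Since $h(1)=1/2$, each training example has a loss at least $br^2/2$ below the common loss of the unseen examples.

**Step 4: conclusion.** In both cases, for large $n$,
$$\epsilon_g\ge\frac{br^2}2(1-n^{-2})\Pr(\mathcal E)-M\Pr(\mathcal E^c)\ge\frac{\beta r^2}3\ge\frac19\min\Big\{M,\frac{L^2}\beta\Big\}.\qquad∎$$

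## Appendix B. Proof of Lemma 6

For $i>s$, we have $\beta a_i\le\zeta$. For $s\le j<j'$, Cauchy–Schwarz gives
$$\beta\sum_{i>j}a_ie^{-(i-j)/(2H)}\le\zeta,\qquad\beta\sum_{j<i\le j'}a_i\le\zeta\sqrt{(j'-j)/H}.\tag{B.1}$$

Evaluate all polynomials at $\gamma$ for the moment. We show by backward induction on $j\ge\max\{s,1\}$ that $P_j>0$ and
$$a_jP_j\le G_j\le(1+9\zeta)a_jP_j.\tag{B.2}$$
This is clear for $j=T$. Suppose that it holds for all indices $i>j$. Then
$$P_{i-1}=P_i-\gamma G_i\ge e^{-(1+11\zeta)\gamma a_i}P_i\qquad(i>j).\tag{B.3}$$
In particular, $P_j>0$. The second part of (B.1) gives $P_i\le P_j\exp\big(\frac12+\frac{i-j}{2H}\big)$. By (2.1) and the first part of (B.1),
$$0\le\gamma\sum_{i>j}(a_j-A_{j,i-1})G_i\le2e^{3/2}\gamma\,a_jP_j\sum_{i>j}a_ie^{-(i-j)/(2H)}\le9\zeta a_jP_j .$$
Together with (3.6), this proves (B.2). Thus (B.3) holds for every $i>s$, and
$$P_s(\gamma)\ge\exp\Big(-(1+11\zeta)\gamma\sum_{i>s}a_i\Big).$$

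Now take $\lambda=-b$. For $i>j>s$, (3.7) gives $G_i(-b)\le a_i\Pi_j$. Hence (3.6), (2.1), and (B.1) imply $G_j(-b)\ge(1-3\zeta)a_j\Pi_j$. It follows that $\Pi_{j-1}\ge e^{(1-4\zeta)ba_j}\Pi_j$, and so
$$\Pi_s\ge\exp\Big((1-4\zeta)b\sum_{i>s}a_i\Big).$$
The lemma follows from $(1+11\zeta)/(1-4\zeta)\le1+16\zeta$. ∎

## Appendix C. Optimal Schedules for Known Curvature

Use the map (3.9) and the points $p,q$ with $b=\beta$. Put $m=m_\Lambda$, so that $p=q^{1+m}$.

First consider $J$ minibatch steps of Polyak's method, with momentum $q^2$, step-size $\bar\alpha=4q/(\Lambda-\gamma)$, and batch sizes $N_j=\lceil q^{-2j}\rceil$. Since $1+q^2-\bar\alpha\lambda(u)=q(u+1/u)$, its response to a unit impulse after $i$ further steps is
$$U_i(\lambda(u))=q^i\big(u^i+u^{i-2}+\dots+u^{-i}\big).$$
Thus $|U_i|\le(i+1)q^i$ on $[\gamma,\Lambda]$, and $U_i(-\beta)\le(i+1)q^{-mi}$. Moreover, $P_0=U_J-q^2U_{J-1}$, and $G_s=\bar\alpha U_{J-j}/N_j$ for $s$ in batch $j$. By (3.5) and Lemma 9,
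$$\epsilon_{\rm opt}\le CJ^3q^{2J},\qquad\epsilon_{\rm stab}\le\frac{CJ}n\sum_{j=1}^J\min\{q^{-2j},q^{-m(J-j)}\}\le\frac{CJ^2}n\,q^{-2Jm/(m+2)}.$$
Given $0<l<l'<1+2/m$, choose $J$ with $q^{-2J}=\Theta(n^{l'})$. Then $\epsilon_{\rm opt}=O(n^{-l})$ and $\epsilon_{\rm stab}\to0$.

To obtain a schedule of the form (HB), replace batch $j$ by a block of steps. The block has $N_j$ active steps of size $\bar\alpha/(KN_j)$, followed by $K$ steps of size zero. Use momentum $q^2$ at the first step of each block and momentum $1$ elsewhere.

Only active indices contribute to (3.2). For active $s<t$ in blocks $j\le j'$, as $K\to\infty$,
$$A_{s,t-1}\to\frac{\bar\alpha}{N_j}\sum_{i=0}^{j'-j-1}q^{2i},\qquad A_{s,T}\to\frac{\bar\alpha}{N_j}\sum_{i=0}^{J-j}q^{2i}.$$
These are the coefficients of the minibatch method. The finitely many nonzero polynomials $G_s$ therefore converge coefficientwise. For each $n$, a sufficiently large $K$ preserves both bounds up to a factor of two. This proves equality in Theorem 3(b). ∎

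## Appendix D. Proof of Theorem 12

Let $\mathbf e=\mathbf w-\mathbf w^*$ and $\boldsymbol\xi=(\mathbf e,\mathbf v)$. We use the standard Lyapunov function of the heavy-ball flow (Wilson et al., 2021):
$$E(\boldsymbol\xi)=\alpha_0\big(R_{\mathcal S}(\mathbf w)-R_{\mathcal S}(\mathbf w^*)\big)+\tfrac12\big\|\mathbf v+\tfrac c2\mathbf e\big\|^2 .$$
It is bounded above and below by positive multiples of $\|\boldsymbol\xi\|^2$, and its gradient is Lipschitz. Let $\mathbf f(\boldsymbol\xi)=(\mathbf v,\,-c\mathbf v-\alpha_0\nabla R_{\mathcal S}(\mathbf w))$. Strong convexity and $\alpha_0\gamma=c^2/4$ give
$$\langle\nabla E,\mathbf f\rangle=-\frac c2\Big(\|\mathbf v\|^2+\frac c2\langle\mathbf e,\mathbf v\rangle+\alpha_0\langle\mathbf e,\nabla R_{\mathcal S}(\mathbf w)\rangle\Big)\le-\frac c2E.$$

By (3.11), the increment $\boldsymbol\xi_t-\boldsymbol\xi_{t-1}$ has norm at most $C(1+\|\boldsymbol\xi_{t-1}\|)/t$. Its conditional mean is $\mathbf f(\boldsymbol\xi_{t-1})/t+O(\|\boldsymbol\xi_{t-1}\|/t^2)$. Writing $E_t=E(\boldsymbol\xi_t)$, we obtain
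$$\mathbb E[E_t\mid\boldsymbol\xi_{t-1}]\le\Big(1-\frac c{2t}+\frac C{t^2}\Big)E_{t-1}+\frac C{t^2}.\tag{D.1}$$
We also have $(E_t-E_{t-1})^2\le C(E_{t-1}+E_{t-1}^2)/t^2+C/t^4$. Hence
$$\mathbb E[E_t^2\mid\boldsymbol\xi_{t-1}]\le\Big(1-\frac ct+\frac C{t^2}\Big)E_{t-1}^2+\frac{CE_{t-1}}{t^2}+\frac C{t^4}.\tag{D.2}$$

A nonnegative sequence with $x_t\le(1-\rho/t+C/t^2)x_{t-1}+Ct^{-1-\rho'}$ and $0<\rho'<\rho$ is $O(t^{-\rho'})$, as unrolling the recursion shows. If $c>2$, (D.1) therefore gives $\mathbb EE_T=O(1/T)$, which proves the first claim.

Suppose that $1<c\le2$, and fix $c'\in(1,c)$. Then (D.1) gives $\mathbb EE_t=O(t^{-c'/2})$, and (D.2) gives $\mathbb EE_t^2=O(t^{-c'})$. Let $\mathbf Q=\nabla^2R_{\mathcal S}(\mathbf w^*)$, whose spectrum lies in $[\gamma,\Lambda]$. Write
$$\mathbf g_s=\mathbf Q\mathbf e_{s-1}+\mathbf n_s+\mathbf r_s,\qquad\mathbf n_s=\mathbf g_s-\nabla R_{\mathcal S}(\mathbf w_{s-1}).$$
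The $\mathbf n_s$ are martingale differences with bounded second moments. Since the Hessian is Lipschitz, $\|\mathbf r_s\|\le C\|\mathbf e_{s-1}\|^2$, so $\mathbf r_s$ has $L^2$ norm $O(s^{-c'/2})$. By (3.4),
$$\mathbf e_T=P_0(\mathbf Q)\mathbf e_0-\sum_sG_s(\mathbf Q)\mathbf n_s-\sum_sG_s(\mathbf Q)\mathbf r_s .$$
By (3.12), the three terms have $L^2$ norms $O(T^{-c'/2})$, $O(T^{-1/2})$, and $O(T^{-c'/2}\ln T)$, respectively. The second estimate uses orthogonality, and the third uses the triangle inequality. Since $c'>1$, the proof is complete. ∎
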